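# Optimal Perturbed M-Estimation: How Much Can the Choice of Loss Improve Objective Perturbation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective perturbation makes an M-Estimator differentially private by adding a ridge penalty and a random linear term to its objective. Slavkovic and Molinari proposed to improve this mechanism by designing its loss function. We ask how much can be gained in this way, and answer up to absolute constants for the mean of a $p$-dimensional Gaussian. With $n$ observations and pure $\epsilon$-differential privacy, $\epsilon\le1$, the smallest squared error over all smooth convex losses of the residual, all ridge penalties and all noise densities is of order

$$\min\Big\{1,\ \frac pn+\frac{p^3}{n^2\epsilon^2\Lambda}\Big\},\qquad \Lambda=\log\Big(e+\min\Big\{p,\frac{p^2}{n\epsilon^2}\Big\}\Big).$$

A log-sum-cosh loss with Laplace noise attains this rate, while every rotation-invariant or coordinatewise loss misses the factor $\Lambda$. Constant accuracy therefore takes of order $p^{3/2}/(\epsilon\sqrt{\log p})$ observations, although unrestricted private estimators need only about $p/\epsilon$. For linear regression the optimal rate is the same with $\Lambda$ removed.

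***Keywords—*** Differential Privacy, Robust Statistics, Objective Perturbation, Optimal Loss Function, Reverse Urysohn Inequality

## 1 Introduction

Statistical agencies and other holders of sensitive data often wish to publish fitted models. Differential Privacy (DP), due to Dwork et al. (2006), limits what such a release reveals about any one record. The Objective Perturbation Mechanism (OPM) of Chaudhuri et al. (2011) and Kifer et al. (2012) is an attractive way to achieve it, since the analyst solves a single convex problem very close to the usual one.

The noise that the OPM requires depends on the influence of a single record, which is the subject of robust statistics. Links between the two fields were developed by Dwork and Lei (2009), Chaudhuri and Hsu (2012) and Avella-Medina (2021). Slavkovic and Molinari (2021) treated the loss in the OPM as a design choice and proposed the Robust Hyperbolic Tangent (RobHyt) function $\frac{k^2}{2}\log\cosh(2z/k)$. They left open the choice of the tuning constant $k$, and suggested trying other bounded functions, other norms for the noise and Mallows weights. This leads to the question studied here: *what is the best that all of these choices can achieve together?*

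Existing analyses fix the query or the loss. Hardt and Talwar (2010) relate the noise for a given linear query to the volume of its sensitivity set, and Awan and Slavković (2021) choose the best norm for a given loss. Redberg et al. (2023) sharpen the privacy analysis of the Gaussian OPM, and Dwork et al. (2024) find its exact high-dimensional error in robust and logistic regression.

For a Gaussian mean under pure DP, clipping to a Euclidean ball and adding noise requires about $p^{3/2}/\epsilon$ observations (see Hopkins et al., 2022). The general lower bound is only $p/\epsilon$, and other kinds of mechanism attain it up to logarithms (Bun et al., 2019; Hopkins et al., 2022). To our knowledge, it was not known where the best version of the OPM lies between these two rates.

In this paper we determine its rate for all $n$, $p$ and $\epsilon\le1$. The upper bound comes from a multivariate RobHyt function in which the sum over coordinates is placed inside the logarithm. The lower bound is non-asymptotic and assumes only that the output is private, without prescribing how the noise is calibrated. Its geometric ingredient is the method by which Paouris and Pathak (2026) proved the optimal reverse Urysohn inequality, also obtained independently by Bizeul (2026).

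Section 2 defines the class of mechanisms and describes what privacy forces on them. Section 3 presents the optimal loss and the matching lower bound. Section 4 treats classical location estimators and linear regression, and Section 5 concludes. Proofs are in the Appendix.

## 2 A Geometric View of Objective Perturbation

A mechanism $\mathcal M$ is $\epsilon$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]$ for all measurable $S$ and all databases $D=(d_1,\dots,d_n)$ and $D'$ that differ by replacing one row. Throughout, $0<\epsilon\le1$, and $c,C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball in $\mathbb R^p$, $|K|$ for the volume of a set and $K^\circ$ for its polar.

We consider two models, each described by a residual map $s$:

- **Location:** $d\in\mathbb R^p$ and $s(\theta;d)=d-\theta$.
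- **Regression:** $d=(y,x)\in\mathbb R\times\mathbb R^p$ and $s(\theta;d)=(y-x^T\theta,\,x)$.

Under $\mathbb P_\theta$, the vectors $Z_i=s(\theta;d_i)$ are independent and standard normal. In both models $s(\theta+h;d)=s(h;s(\theta;d))$.

**Definition 1.** A *Perturbed M-Estimator* is

$$\hat\theta=\operatorname*{argmin}_{t\in\mathbb R^p}\ \sum_{i=1}^n\rho(s(t;d_i))+\frac\Delta2\|t\|^2+b^Tt,$$

where

- **(A1)** $\rho(s(t;d))$ is convex and twice differentiable in $t$, with gradient and Hessian continuous in $(t,d)$;
- **(A2)** $\Delta>0$;
- **(A3)** $b$ is independent of the data and has a density $\nu$.

The triple $(\rho,\Delta,\nu)$ may depend on $n$, $p$ and $\epsilon$ in any way.

Denote the gradient and Hessian in (A1) by $-\psi(s(t;d))$ and $J(s(t;d))$. In the location model, $\psi=\nabla\rho$ and $J=\nabla^2\rho$. Put

$$T_D(t)=\sum_i\psi(s(t;d_i))-\Delta t,\qquad A_D(t)=\sum_iJ(s(t;d_i)).$$

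By strong convexity $T_D$ is a $C^1$ diffeomorphism of $\mathbb R^p$, and $T_D(\hat\theta)=b$. Given $D$, the estimator therefore has density

$$\nu(T_D(t))\,\det(\Delta I+A_D(t)).\tag{1}$$

**Definition 2.** The *accuracy radius* of an estimator is

$$r(\hat\theta)=\inf\big\{\alpha>0:\ \mathbb P_\theta(\|\hat\theta-\theta\|\le\alpha)\ge0.9\ \text{ for all }\theta\in B\big\}.$$

For a given model, $r^*$ is the infimum of $r(\hat\theta)$ over all $\epsilon$-DP Perturbed M-Estimators.

By Markov's inequality, a lower bound on $r^2$ also bounds the worst-case mean squared error. With $\Lambda$ as in the abstract, our results involve the two rates

$$R=\Big(\frac pn+\frac{p^3}{n^2\epsilon^2\Lambda}\Big)^{1/2},\qquad R_1=\Big(\frac pn+\frac{p^3}{n^2\epsilon^2}\Big)^{1/2}.$$

### 2.1 Links with Bounded Influence

The usual privacy proof controls the two factors of (1) separately. One might hope to save noise by letting them cancel. Our first result shows that this can change the privacy budget only by a constant factor. Define the *sensitivity set* $K$ as the closure of the set of all differences $\psi(z)-\psi(z')$.

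**Proposition 1.** *In either model, suppose that a Perturbed M-Estimator is $\epsilon$-DP. Then $K$ is bounded, and*

1. *$\nu(\cdot+u)\le e^{2\epsilon}\nu$ almost everywhere, for every $u\in K$;*
2. *$\det(\Delta I+A_{D'}(t))\le e^\epsilon\det(\Delta I+A_D(t))$ for all $t$ and all neighbouring $D,D'$.*

*Conversely, these two conditions imply $3\epsilon$-DP.*

In particular, a bounded $\psi$-function is necessary for privacy.

**Remark 1.** The following heuristic motivates what follows. If $H$ is the mean Hessian of the loss, the noise contributes about $(nH)^{-1}b$ to the error. Condition 1 forces $b$ to spread over a set comparable to $(p/\epsilon)K$. The cost of privacy is thus governed by the *volume* of $H^{-1}K$, whereas the gross error sensitivity of Hampel (1974) is governed by its *radius*. For locally linear location estimators that radius is at least of order $\sqrt p$ (He and Simpson, 1993), and rotation-invariant losses attain this order. They turn out not to minimize the volume.

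## 3 Optimal Perturbed M-Estimation

This section concerns the location model.

### 3.1 The Pooled Hyperbolic Tangent Function

**Definition 3.** For $k>0$, the *pooled RobHyt function* on $\mathbb R^p$ is

$$\rho_k(z)=\frac{pk^2}{2}\log\Big(\frac1p\sum_{j=1}^p\cosh\frac{2z_j}{k}\Big).$$

It equals the RobHyt function when $p=1$ and tends to $\|z\|^2$ as $k\to\infty$. Up to scaling, it is a standard smoothing of the $\ell_\infty$-norm (Nesterov, 2005). Put

$$S=\sum_j\cosh(2z_j/k),\qquad u_j=\frac{\sinh(2z_j/k)}{S},\qquad w_j=\frac{\cosh(2z_j/k)}{S}.$$

Then $\psi=pk\,u$ and $J=2p\,(\operatorname{diag}(w)-uu^T)\succeq0$, so that

$$\|\psi\|_1\le pk,\qquad \operatorname{tr}J\le2p.\tag{2}$$

**Remark 2.** The sum of $p$ univariate RobHyt functions also satisfies (2), but its mean Hessian is at most $kI$. Taking $k$ small then reduces signal and noise together. The pooled function has mean Hessian $2(1-\mathbb E\|u\|^2)I$, which stays close to $2I$ for all $k\ge20/\sqrt{\log(e+p)}$. In this range the noise falls with $k$ while the curvature does not. The price is a larger sampling variance, and $\Lambda$ balances the two effects.

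> **Algorithm 1: Pooled Perturbed M-Estimation**
>
> INPUT: $d_1,\dots,d_n\in\mathbb R^p$ and $\epsilon\in(0,1]$.
>
> 1. Set $k=20/\sqrt\Lambda$ and $\Delta=4p/\epsilon$.
> 2. Draw $b$ with independent Laplace coordinates of scale $4pk/\epsilon$.
> 3. Compute $\hat\theta=\operatorname{argmin}_t\sum_i\rho_k(d_i-t)+\frac\Delta2\|t\|^2+b^Tt$.
>
> OUTPUT: $\hat\theta$.

**Proposition 2.** *Algorithm 1 is $\epsilon$-DP. If $R\le c$, it satisfies $r(\hat\theta)\le CR$.*

The tuning constant depends only on $n$, $p$ and $\epsilon$, so choosing it costs no privacy.

### 3.2 The Limits of Tuned Objective Perturbation

Our main result is that no other loss, penalty or noise does better.

**Proposition 3.** *In the location model, every $\epsilon$-DP Perturbed M-Estimator satisfies $r(\hat\theta)\ge c\min\{1,R\}$.*

The proof has three steps. Accuracy implies that, at some parameter value, the curvature of the loss dominates the ridge penalty, so the noisy estimating equation must have a large density somewhere. A Fourier argument bounds this density by the volume of a convex body. Finally, the method of Paouris and Pathak bounds the product of that volume and the determinant of the curvature.

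**Corollary 1.** *In the location model,*

$$c\min\{1,R\}\le r^*\le C\min\{1,R\}.$$

*There is an absolute constant $\alpha_0>0$ such that the smallest $n$ with $r^*\le\alpha_0$ is, up to absolute constant factors,*

$$\frac{p^{3/2}}{\epsilon\sqrt{\log(ep)}}.$$

Designing the loss therefore improves on the $p^{3/2}/\epsilon$ rate by an unbounded factor, but leaves a polynomial gap to the best unrestricted private estimators.

## 4 Applications

### 4.1 Applications: Classical Location Estimators

A univariate robust loss is usually extended to $\mathbb R^p$ by applying it to the length of the residual or to each coordinate. Neither extension is optimal, whatever noise is used.

**Proposition 4.** *In the location model, suppose that $\rho(z)$ depends only on $\|z\|$, or is a sum of functions of single coordinates. Then every $\epsilon$-DP Perturbed M-Estimator with this loss satisfies $r(\hat\theta)\ge c\min\{1,R_1\}$.*

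For example, when $Cp^{3/2}/\epsilon\le n\le p^{1.9}/\epsilon^2$, the squared accuracy radius of Algorithm 1 is smaller than that of every such estimator by a factor of at least $c\log p$. The model and the error criterion are rotation invariant, but an optimal loss cannot be.

### 4.2 Applications: Linear Regression

Here Definition 1 allows any smooth loss $\rho(y-x^Tt,x)$ that is convex in the residual. This includes smooth convex estimators of Mallows and Schweppe type. The gradient is always parallel to $x$, which removes the logarithmic gain.

**Proposition 5.** *In the regression model,*

$$c\min\{1,R_1\}\le r^*\le C\min\{1,R_1\}.$$

*When $R_1\le c$, the upper bound is attained by*

$$\rho(y,x)=2\min\Big\{1,\frac p{\|x\|^2}\Big\}\log\cosh y,\qquad \Delta=\frac{4p}\epsilon,\qquad \nu(b)\propto\exp\Big(-\frac{\epsilon\|b\|}{8\sqrt p}\Big).$$

This loss is the RobHyt function with $k=2$ and Mallows weights. The extension suggested by Slavkovic and Molinari is thus optimal within the class, up to constants.

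## 5 Conclusions and Outlook

We have found the best accuracy that objective perturbation can reach under pure DP in two Gaussian models. In regression, a weighted RobHyt function already has the optimal order. In location, pooling the coordinates inside the logarithm divides the privacy term by $\Lambda$, and no further improvement in order is possible.

The constants have not been optimized, and we make no claim about the size of the gain in moderate dimensions. The lower bounds concern the unconstrained minimizer of one convex problem with a loss based on residuals. They do not cover logistic regression, constrained minimization, arbitrary post-processing, or random quadratic perturbations (Cortild and Cartis, 2026). It would be useful to know how many adaptively chosen perturbed problems are needed to reach the rate $p/\epsilon$.

## A Proofs

We use the bounds $(2/\sqrt p)^p\le|B|\le(5/\sqrt p)^p$ and the following result (Artstein-Avidan et al., 2015, Chapter 8).

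**Milman's theorem.** *Every origin-symmetric convex body has a linear image $P$ with $|P|=|B|$ such that $P$ is covered by $C^p$ translates of $B$, and $B$ is covered by $C^p$ translates of $P^\circ$.*

Since $|P\cap(B+x)|$ is largest at $x=0$, this image also satisfies $|P\cap B|\ge c^p|B|$.

### A.1 Proof of Proposition 1

Let $U$ be the set of $u$ such that $\nu(\cdot+u)\le e^{2\epsilon}\nu$ almost everywhere. It is closed because translation is continuous in $L^1$. It is bounded because $\int\min\{\nu,\nu(\cdot+u)\}$ is at least $e^{-2\epsilon}$ on $U$ and tends to zero as $\|u\|\to\infty$.

For each pair of databases differing in the first row, the densities (1) are within a factor $e^\epsilon$ for almost every $t$. For fixed $t$, the map $d\mapsto s(t;d)$ is a bijection preserving Lebesgue measure. By Fubini's theorem, for almost every $(z,z',z_2,\dots,z_n)$ we therefore have, for almost every $t$,

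$$e^{-\epsilon}\kappa\,\nu(\psi(z')+v-\Delta t)\le\nu(\psi(z)+v-\Delta t)\le e^{\epsilon}\kappa\,\nu(\psi(z')+v-\Delta t).$$

Here

$$v=\sum_{i\ge2}\psi(z_i),\qquad \kappa=\frac{\det(\Delta I+J(z')+\sum_{i\ge2}J(z_i))}{\det(\Delta I+J(z)+\sum_{i\ge2}J(z_i))}$$

do not depend on $t$. Integrating the left inequality over $t$ gives $\kappa\le e^\epsilon$. The right inequality then gives $\psi(z)-\psi(z')\in U$. Both conclusions extend to all residuals, since $\psi$ and $J$ are continuous and $U$ is closed. Hence $K\subseteq U$ and condition 2 holds. The converse follows from (1). ∎

### A.2 Proof of Proposition 2

**Privacy.** By (2), replacing a row changes $T_D(t)$ by at most $2pk$ in $\ell_1$-norm. The first factor of (1) thus changes by a factor of at most $e^{\epsilon/2}$. For $M\succeq\Delta I$ and $J,J'\succeq0$ with $\operatorname{tr}J\le2p$,

$$\frac{\det(M+J)}{\det(M+J')}\le\det(I+M^{-1}J)\le e^{\operatorname{tr}(J)/\Delta}\le e^{\epsilon/2}.\tag{3}$$

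This bounds the second factor.

**Curvature.** Put $F(h)=\sum_i\rho_k(Z_i-h)$. We claim that if $n\ge Cp$, which follows from $R\le c$, then with probability at least $0.95$,

$$F(h)-F(0)-\nabla F(0)^Th\ge n\|h\|^2/25\qquad\text{for all }h\in B.\tag{4}$$

Let $\beta=2/k$, so that $\beta^2=\Lambda/100$. For fixed $z$, the numbers $\pi_{j,\pm}=e^{\pm\beta z_j}/(2S)$ sum to one, and

$$\rho_k(z+h)-\rho_k(z)-\psi(z)^Th=\frac{2p}{\beta^2}G_z(h),\qquad G_z(h)=\log\sum_{j,\pm}\pi_{j,\pm}e^{\pm\beta h_j}-\beta u^Th\ge0.$$

Let $\bar\pi_{j,\pm}=\min\{\pi_{j,\pm},1/(2\beta^2)\}$. For $h\in B$, set

$$a=\beta u^Th,\qquad v=\frac{\beta^2}2\sum_j\bar\pi_{j,\operatorname{sign}h_j}h_j^2\le\frac14.$$

The inequality $e^x\ge1+x+x_+^2/2$ shows that the argument of the logarithm is at least $1+a+v$. If $|a|\le1/2$, then $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives $G_z(h)\ge v/2-2a^2$. If $|a|>1/2$, the same bound holds because its right side is negative. Thus, for every $z$,

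$$\frac{G_z(h)}{\beta^2}\ge\frac14\sum_j\bar\pi_{j,\operatorname{sign}h_j}h_j^2-2(u^Th)^2.\tag{5}$$

Now let $z$ be standard normal, and put $\kappa=e^{2\beta^2}\le(e+p)^{1/50}$. Then $\kappa\le1+0.055p$ and $\beta^2\kappa\le0.04p$. Symmetry and $S\ge p$ give $\mathbb Eu=0$ and

$$\mathbb E\pi_{j,\pm}=\frac1{2p},\qquad \mathbb E\pi_{j,\pm}^2\le\frac\kappa{4p^2},\qquad \mathbb Euu^T\preceq\frac{\kappa-1}{2p^2}I\preceq\frac{0.03}pI,\qquad \mathbb E\|u\|^4\le\frac{\kappa^4}{p^2}.$$

Since $\pi_{j,\pm}-\bar\pi_{j,\pm}\le\beta^2\pi_{j,\pm}^2/2$, we also have $\mathbb E\bar\pi_{j,\pm}\ge0.49/p$.

The mean $\bar X$ of $n$ independent copies of a variable $X\ge0$ satisfies $\mathbb P(\bar X\le\mathbb EX-t)\le\exp(-nt^2/(2\mathbb EX^2))$ (Maurer, 2003). So all $2p$ sample means of the $\bar\pi_{j,\pm}$ are at least $0.4/p$, except with probability $2pe^{-cn/\kappa}$. By Chebyshev's inequality in Frobenius norm, the sample mean of $uu^T$ is at most $(0.04/p)I$, except with probability $10^4\kappa^4/n$.

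For $n\ge Cp$ these probabilities total at most $0.05$. Summing (5) over the sample, with $-h$ in place of $h$, gives (4), because $2p\,(0.1/p-0.08/p)=1/25$.

**Accuracy.** The gradient of the perturbed objective at $\theta\in B$ is $g=\nabla F(0)+\Delta\theta+b$. Using $k^2=400/\Lambda$, $\kappa\le e+p^2/(n\epsilon^2)$ and $1\le\Lambda\le2p$, we get

$$\mathbb E\|g\|^2\le\frac{npk^2\kappa}2+\frac{16p^2}{\epsilon^2}+\frac{32p^3k^2}{\epsilon^2}\le Cn^2R^2.$$

Hence $\|g\|\le C_1nR$ with probability at least $0.95$. If (4) also holds and $26C_1R\le1$, the objective is larger on the sphere of radius $26C_1R$ about $\theta$ than at $\theta$. By convexity, its minimizer lies inside that sphere. ∎

### A.3 Proof of Proposition 3

Fix an $\epsilon$-DP Perturbed M-Estimator, for now in either model. Call $\alpha$ *admissible* if it satisfies the condition in Definition 2.

Redefine $\nu(x)$ as the lower limit, as $m\to\infty$, of the averages of $\nu$ over the balls $x+B/m$. This changes $\nu$ only on a null set, and Proposition 1 now gives

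$$\nu(x+u)\le e^{2\epsilon}\nu(x)\qquad\text{for every }x\in\mathbb R^p,\ u\in K.\tag{6}$$

Boundedness of $K$ also bounds $\mathbb E\operatorname{tr}J(s(h;Z))$ uniformly in $h$, where $Z$ is standard normal. In location, $\int J_{jj}(z)\,dz_j$ is at most the oscillation of $\psi_j$. For regression, see (9) below. Define

$$q_h(x)=\mathbb E\,\nu\Big(x+\sum_i\psi(s(h;Z_i))\Big).$$

**Lemma 1.** *In either model, let $\alpha\le0.1$ be admissible. There is a random vector $\tilde h\in\alpha B$, independent of $Z$, such that $H=\mathbb EJ(s(\tilde h;Z))$ is positive definite and*

$$\alpha\ge\frac{c\sqrt p}{n}\Big(\det H\cdot\sup_{h\in\alpha B}\sup_xq_h(x)\Big)^{-1/p}.$$

*Proof.* Fix $Z_1,\dots,Z_n$ and $b$, and regard the estimator as a function $\hat\theta(\theta)$ of the true parameter. With $F(h)=\sum_i\rho(s(h;Z_i))$, it solves $\nabla F(\hat\theta-\theta)+\Delta\hat\theta+b=0$. By the implicit function theorem it is $C^1$, with Jacobian

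$$M=(A+\Delta I)^{-1}A,\qquad A=A_D(\hat\theta).$$

The matrix $M$ is symmetric, with $0\preceq M\preceq I$ and $M\preceq A/\Delta$. By dominated convergence, $\mathbb E[\hat\theta(\theta)-\hat\theta(0)]$ has the continuous symmetric Jacobian $\mathbb EM$. It is therefore the gradient of a $C^2$ function $\Phi$.

For $\|\theta\|=1$, the quantity $\theta^T(\hat\theta(\theta)-\hat\theta(0))$ is always nonnegative. It is at least $1-2\alpha\ge0.8$ with probability at least $0.8$, so $\theta^T\nabla\Phi(\theta)\ge0.64$. Consequently $\Phi(\theta)-\|\theta\|^2/4$ attains its minimum over $B$ at an interior point $\theta_*$, where $\mathbb EM\succeq I/2$.

Work under $\mathbb P_{\theta_*}$ and let $E=\{\|\hat\theta-\theta_*\|\le\alpha\}$. Splitting $\mathbb EM$ over $E$ and its complement gives $I/2\preceq\mathbb E[A1_E]/\Delta+0.1I$. Thus

$$\Delta I\preceq2.5\,\mathbb E[A\mid E].\tag{7}$$

Let $\tilde h$ have the law of $\hat\theta-\theta_*$ given $E$. We use the standard replacement argument by which privacy implies generalization (see Dwork et al., 2015). Compute $\hat\theta^{(i)}$ after replacing $d_i$ by an independent copy. It has the law of $\hat\theta$ and is independent of $d_i$. Conditionally on both databases, apply privacy to the nonnegative function

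$$t\mapsto v^TJ(s(t;d_i))v\;1\{\|t-\theta_*\|\le\alpha\},$$

where $v\in\mathbb R^p$ is arbitrary. Averaging and summing over $i$ gives $\mathbb E[A\mid E]\preceq e^\epsilon nH$. By (7), $H\succ0$ and $\mathbb E[A+\Delta I\mid E]\preceq10nH$.

The reciprocal of the determinant is convex on positive definite matrices. Jensen's inequality and (1) therefore give

$$\frac{0.9}{\det(10nH)}\le\mathbb E\frac{1_E}{\det(A+\Delta I)}=\int_{\alpha B}q_h\big(-\Delta(\theta_*+h)\big)\,dh.$$

The lemma follows from $|\alpha B|\le(5\alpha/\sqrt p)^p$. ∎

The next lemma adapts the smoothing method of Esseen (1966) to the geometry of $K$.

**Lemma 2.** *Let $K$ be an origin-symmetric convex body and let $\nu$ satisfy (6). Let $Y_1,Y_2,\dots$ be i.i.d. with covariance $V$ and with $Y_1-Y_2\in K$ almost surely. Then $q(x)=\mathbb E\nu(x+\sum_{i\le n}Y_i)$ satisfies*

$$\sup_xq(x)\le(C\epsilon)^p|L|,\qquad L=\Big\{\xi\in K^\circ:\ \xi^TV\xi\le\frac p{n\epsilon^2}\Big\}.$$

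*Proof.* Put $P=(\epsilon/2)K^\circ$ and

$$g(y)=\frac1{(2\pi)^p|P|}\Big|\int_Pe^{i\xi^Ty}d\xi\Big|^2.$$

This is a probability density. Its characteristic function is $|P\cap(P+\xi)|/|P|$, which vanishes outside $2P$.

We first show that some translate $y_0+pP^\circ$ has $g$-mass at least $c^p$. This claim is invariant under linear changes of $P$, so to prove it we may take $P$ as in Milman's theorem. Then

$$\int g(y)e^{-\|y\|^2/(2p)}dy=\frac{(p/2\pi)^{p/2}}{|P|}\int_P\!\int_Pe^{-p\|\xi-\xi'\|^2/2}\,d\xi\,d\xi'\ge\Big(\frac p{2\pi}\Big)^{p/2}e^{-2p}\frac{|P\cap B|^2}{|B|}\ge c_1^p.$$

For a large constant $C_1$, the region $\|y\|>C_1p$ contributes at most $e^{-C_1^2p/2}\le c_1^p/2$. So $C_1pB$ has mass at least $c_1^p/2$. This ball is covered by $C^p$ translates of $pP^\circ$, which proves the claim.

Every $y\in pP^\circ=(2p/\epsilon)K$ is a sum of at most $3p/\epsilon$ elements of $K$. By (6), $q(x-y)\ge e^{-6p}q(x)$, and hence

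$$q(x)\le C^p\,(q*g)(x+y_0).$$

Let $\phi$ be the characteristic function of $Y_1$. For $\xi\in\epsilon K^\circ$ we have $|\xi^T(Y_1-Y_2)|\le1$, so

$$|\phi(\xi)|^2=\mathbb E\cos\big(\xi^T(Y_1-Y_2)\big)\le1-\tfrac23\xi^TV\xi.$$

Since $q$ is the density of $b-\sum_iY_i$, Fourier inversion for the continuous function $q*g$ yields

$$\sup(q*g)\le\int_{\epsilon K^\circ}|\phi|^n\le\epsilon^p\int_{K^\circ}e^{-n\epsilon^2\xi^TV\xi/3}\,d\xi.$$

For integers $j\ge1$, the part of $K^\circ$ where $n\epsilon^2\xi^TV\xi\le j^2p$ lies in $jL$. The last integral is therefore at most $|L|\sum_{j\ge1}j^pe^{-(j-1)^2p/3}\le C^p|L|$. ∎

The third lemma is a determinant form of the comparison theorem of Paouris and Pathak (2026, Theorem 4.4). The method is theirs, and builds on Bobkov (2011), Eldan and Lehec (2014) and Bizeul and Klartag (2025). We include a proof of the form we need.

**Lemma 3.** *Let $L$ be an origin-symmetric convex body and $\sigma>0$. Let $Z$ be standard normal in $\mathbb R^p$, and let $Y\in L^\circ$ be a random vector on the same space with $\mathbb E(\xi^TY)^2\le\sigma$ for all $\xi\in L$. Then*

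$$\big(|L|\cdot|\det\mathbb E[YZ^T]|\big)^{1/p}\le\frac Cp\sqrt{\log(e+p\sigma)}.$$

*Proof.* **Position.** For $Q\succ0$ let

$$\Psi(Q)=(\det Q)^{1/4}\int_Le^{-\xi^TQ\xi/2}d\xi.$$

If $L\subseteq aB$ and $Q$ has eigenvalues $\lambda_j$, then $\Psi(Q)\le\prod_j\lambda_j^{1/4}\min\{2a,\sqrt{2\pi/\lambda_j}\}$. So $\Psi$ attains its maximum. The lemma is invariant under $(L,Y)\mapsto(TL,T^{-T}Y)$ for invertible $T$, so we may assume that the maximum is at $Q=I$.

Let $\mu$ be the standard Gaussian measure conditioned on $L$. It is centred, and stationarity of $\Psi$ gives $\operatorname{Cov}(\mu)=I/2$. Hence

$$\mathbb E\|Y\|^2=2\int\mathbb E(\xi^TY)^2\,d\mu(\xi)\le2\sigma.$$

By Milman's theorem, there is $Q_0\succ0$ such that $Q_0^{1/2}L$ has volume one and meets $\sqrt pB$ in volume at least $c^p$. It follows that $c^p|L|^{1/2}\le\Psi(Q_0)\le\Psi(I)\le(2\pi)^{p/2}$. Thus $|L|\le C^p$.

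**Localization.** Stochastic localization (Eldan, 2013; Lee and Vempala, 2017) gives random measures $\mu_t(d\xi)\propto e^{c_t^T\xi-t\|\xi\|^2/2}\mu(d\xi)$ with $\mu_0=\mu$. Their means $a_t\in L$ and covariances $\Gamma_t$ satisfy

$$da_t=\Gamma_t\,dW_t,\qquad d\Gamma_t=dN_t-\Gamma_t^2\,dt,\qquad dN_t=\sum_jT_{j,t}\,dW_{j,t},\qquad N_0=0.$$

Here $W$ is a standard Brownian motion and $T_{j,t}=\mathbb E_{\mu_t}[X_jXX^T]$ with $X=\xi-a_t$.

The Brascamp–Lieb inequality gives $\operatorname{Var}_{\mu_t}f\le\mathbb E_{\mu_t}\|\nabla f\|^2$, and in particular $\Gamma_t\preceq I$. For a unit vector $v$ and $T_v=\sum_jv_jT_{j,t}$, we obtain

$$\|T_v\|_F^2=\mathbb E_{\mu_t}[(v^TX)\,X^TT_vX]\le\operatorname{Var}_{\mu_t}(X^TT_vX)^{1/2}\le2\|T_v\|_F.$$

Since $\|T_v\|_F^2=v^T\sum_jT_{j,t}^2v$, this shows that $\sum_jT_{j,t}^2\preceq4I$.

For symmetric $M$ and $T$, the second derivative of $x\mapsto\operatorname{tr}e^{M+xT}$ at zero is at most $\operatorname{tr}(e^MT^2)$. In an eigenbasis of $M$, this is the inequality between the logarithmic and arithmetic means. Itô's formula and Gronwall's lemma now give $\mathbb E\operatorname{tr}e^{-\lambda N_t}\le pe^{2\lambda^2t}$.

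Let $\tau=1/(512\log(e+p\sigma))$. For $0<t\le\tau$ we have $\Gamma_t\succeq\frac38I+N_t$. Taking $\lambda=1/(32t)$, the expected number of eigenvalues of $\Gamma_t$ below $1/4$ is at most

$$pe^{2\lambda^2t-\lambda/8}=pe^{-1/(512t)}\le1/\sigma.$$

Form $\tilde\Gamma_t$ by raising those eigenvalues to $1/4$, and let $\tilde a_t=\int_0^t\tilde\Gamma\,dW$. By Itô's isometry, $\mathbb E\|\tilde a_\tau-a_\tau\|^2\le\tau/(16\sigma)$.

**Comparison.** The function $\varphi(x)=\sup_{y\in L^\circ}\{x^Ty-\|y\|^2/(2\sigma)\}$ is convex and Lipschitz. Put $f(t,x)=\mathbb E\varphi(x+\sqrt{\tau-t}\,Z/4)$. The process $f(t,\tilde a_t)$ has drift $\frac12\operatorname{tr}[(\tilde\Gamma_t^2-I/16)\nabla^2_xf]\ge0$. Since $a_\tau\in L$,

$$\mathbb E\varphi(\sqrt\tau Z/4)\le\mathbb E\varphi(\tilde a_\tau)\le1+\frac\sigma2\,\mathbb E\|\tilde a_\tau-a_\tau\|^2\le2.$$

Taking $y=Y$ in the definition of $\varphi$, and using $\mathbb E\|Y\|^2\le2\sigma$, gives $\mathbb E[Z^TY]\le12/\sqrt\tau$.

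The same bound holds with $Z$ replaced by $OZ$ for any orthogonal $O$. The singular values of $\mathbb E[YZ^T]$ therefore sum to at most $12/\sqrt\tau$. The arithmetic–geometric mean inequality and $|L|\le C^p$ finish the proof. ∎

*Proof of Proposition 3.* Let $\alpha$ be admissible.

**The sampling term.** This part is classical and holds in both models. The prior $N(0,I/(10p))$ gives $B$ mass at least $0.9$. The posterior is normal, with precision $(n+10p)I$ in location and $10pI+\sum_ix_ix_i^T$ in regression. By Hadamard's inequality, the expected determinant of the precision is at most $(n+10p)^p$. Bounding the posterior density by its maximum gives $0.81\le|\alpha B|(n+10p)^{p/2}$, so

$$\alpha^2\ge c\min\{1,p/n\}.\tag{8}$$

**The privacy term.** Put $\chi=p^2/(n\epsilon^2)$. We must show that $\alpha\ge c\min\{1,p^{3/2}/(n\epsilon\sqrt\Lambda)\}$. We may therefore assume that

$$\alpha\le0.1,\qquad \alpha^2\le\frac{p^3}{n^2\epsilon^2}\le\frac{\chi^2}p.$$

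The range of $\nabla\rho$ lies in the domain of the convex conjugate of $\rho$ and contains the relative interior of that domain. Its closure is thus convex, and so is $K$. Take $\tilde h$ and $H$ from Lemma 1. If $K$ were orthogonal to some $v\ne0$, then $v^T\psi$ would be constant and $Hv=0$. Hence $K$ is an origin-symmetric convex body.

Let $Z,Z',\tilde h$ be independent, with $Z'$ also standard normal, and put

$$Y=\psi(Z-\tilde h)-\psi(Z'-\tilde h)\in K.$$

Gaussian integration by parts gives $\mathbb E[YZ^T]=H$.

Fix $h\in\alpha B$, and let $L_h$ be the body in Lemma 2 for $Y_i=\psi(Z_i-h)$. Then $Y\in L_h^\circ$. For $\xi\in L_h$, the function $f(z,z')=(\xi^T(\psi(z)-\psi(z')))^2$ takes values in $[0,1]$, and $\mathbb Ef(Z-h,Z'-h)\le2\chi/p$.

We transfer this bound from $h$ to $\tilde h$. Let $m=2+\log p$. For $h'\in\alpha B$, the likelihood ratio of $(Z-h',Z'-h')$ with respect to $(Z-h,Z'-h)$ has $L^m$-norm $e^{(m-1)\|h-h'\|^2}\le e^{4m\alpha^2}$. Hölder's inequality, applied conditionally on $\tilde h$, gives

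$$\mathbb E(\xi^TY)^2\le\Big(\frac{2\chi}p\Big)^{1-1/m}e^{4m\alpha^2}\le\frac{e(1+2\chi)}p\,e^{4m\alpha^2}.$$

By concavity, $x(\log p)/p\le\log(1+x)$ for $0\le x\le p$. Taking $x=\min\{p,\chi^2\}$ shows that $m\alpha^2\le1+\log(1+\chi^2)$. Lemma 3 therefore applies to $L_h$ with

$$\sigma=\min\{1,\,C(1+\chi)^9/p\},\qquad\text{so that}\qquad\log(e+p\sigma)\le C\Lambda.$$

Lemmas 2 and 3 together give, for every $h\in\alpha B$,

$$\big(\det H\cdot\sup_xq_h(x)\big)^{1/p}\le\frac{C\epsilon\sqrt\Lambda}p.$$

Lemma 1 now yields $\alpha\ge cp^{3/2}/(n\epsilon\sqrt\Lambda)$. Together with (8), this proves the proposition. ∎

### A.4 Proof of Corollary 1

For $R\le c$, combine Propositions 2 and 3. For larger $R$, the upper bound follows by taking $\rho=0$, $\Delta=1$ and $b$ uniform on $B$, which gives $r\le2$.

Let $n_0=p^{3/2}/(\epsilon\sqrt{\log(ep)})\ge p$ and write $n=tn_0$. Since $\Lambda\le2\log(ep)$, we have $R^2\ge1/(2t^2)$. For $t\ge1$ we also have $\Lambda\ge\log(e+\sqrt p/t)$, so $\log(ep)\le(3+2\log t)\Lambda$ and

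$$R^2\le\frac1t+\frac{3+2\log t}{t^2}.$$

Take $\alpha_0$ to be half the constant of Proposition 3. Then $r^*\le\alpha_0$ requires $t\ge c$ and holds for all $t\ge C$. ∎

### A.5 Proof of Propositions 4 and 5

**Lower bounds.** Let $\alpha\le0.1$ be admissible, take $H$ from Lemma 1, and put $N=\lceil p/\epsilon\rceil$. By (6), $\nu(x-Nu)\ge e^{-4p}\nu(x)$ for $u\in K$. Integrating over $u$ gives

$$|K|\sup\nu\le(e^4\epsilon/p)^p.$$

Since $q_h\le\sup\nu$, Lemma 1 and (8) give the lower bounds once we show that $\det H\le|K|$.

*Coordinatewise losses.* Here $K=\prod_j[-\omega_j,\omega_j]$, where $\omega_j$ is the oscillation of $\psi_j$. The matrix $H$ is diagonal, and $H_{jj}\le\omega_j$ because the normal density is at most one.

*Rotation-invariant losses.* Here $K=\omega B$ for some $\omega$. With $Y$ as in Section A.3, $\operatorname{tr}H=\mathbb E[Y^TZ]\le\omega\sqrt p$. Hence $\det H\le(\omega/\sqrt p)^p\le|K|$.

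*Regression.* Here $\psi(y,x)=\partial_y\rho(y,x)\,x$ and $J(y,x)=\partial_y^2\rho(y,x)\,xx^T$. Let $\omega(x)=\int\partial_y^2\rho(y,x)\,dy$. The set $K$ contains the segment from $0$ to $\omega(x)x$. For a unit vector $v$, let $\ell(v)$ be the length of the longest segment in $K$ from $0$ in direction $v$. Then $\omega(x)\|x\|\le\ell(x/\|x\|)$.

The length and direction of $x$ are independent. For every $h$, and with $v$ uniform on the sphere, Hölder's inequality and polar coordinates give

$$\mathbb E\operatorname{tr}J(s(h;Z))\le\mathbb E[\omega(x)\|x\|^2]\le\sqrt p\,\big(\mathbb E\ell(v)^p\big)^{1/p}\le\sqrt p\Big(\frac{|K|}{|B|}\Big)^{1/p}\le p|K|^{1/p}.\tag{9}$$

Thus $\det H\le(\operatorname{tr}H/p)^p\le|K|$.

**Upper bound in regression.** The loss in Proposition 5 has $\|\psi\|\le2\sqrt p$ and $\operatorname{tr}J\le2p$. Privacy follows from (1) and (3). Also $\mathbb E\psi(Z)=0$ and $\mathbb E\|b\|^2=64p^2(p+1)/\epsilon^2$. The gradient $g$ of the perturbed objective at $\theta\in B$ therefore satisfies $\mathbb E\|g\|^2\le Cn^2R_1^2$.

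Write $Z=(\zeta,x)$. For each unit vector $v$, the event

$$\{|\zeta|\le1,\ \ 1/2\le|x^Tv|\le1,\ \ \|x\|^2\le10p\}$$

has probability at least $0.13$. These events form a class of VC dimension at most $Cp$, so the expected largest deviation between their frequencies and probabilities is at most $C\sqrt{p/n}$. For $n\ge Cp$, with probability at least $0.95$, each event thus contains at least $n/10$ observations.

The loss of each such observation has second derivative at least $\operatorname{sech}^2(2)/20$ along the segment from $\theta$ to $\theta+v$. The remaining losses are convex, so (4) holds with $1/25$ replaced by another absolute constant. The last step of Section A.2 now gives $r(\hat\theta)\le CR_1$ when $R_1\le c$. For larger $R_1$, use the trivial estimator of Section A.4. ∎
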